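# Adaptive Tangent Features for Weight Tensors of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJeune and Alemohammad model feature learning by transforming the tangent features of a network while fitting their coefficients. Their main theorem states that, for weight matrices, the optimal transformations are diagonal in the singular bases of the learned weights, so that the effective penalty is a sum over singular values. We correct this theorem and extend it to tensors of every order. For matrices we find the exact effective penalty without any convexity assumption. The sum over singular values is always within a factor of two, but for the penalties $|s-1|^p$ it is exact if and only if $p\ge1$. For tensors we describe the solutions and their adapted kernels, with an explicit formula under a convexity condition. We then prove that every tensor with $k$ adaptive modes of size $n$ has orthonormal bases in which diagonal transformations are optimal up to a factor $O_k(\log^{k-1}n)$, for all penalties at once. This rate is sharp for $k\ge3$. For a convolution with $q$ filter taps and at least $q$ channels, the sharp factor is $\Theta(\log 2q)$.

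## 1 Introduction

Linearizing a neural network at initialization turns training into regression with the neural tangent kernel [2]. Trained networks depart from this description, since their tangent features move and their kernels align with the labels [3]. A useful model of training should allow this movement and still be solvable.

LeJeune and Alemohammad [1] proposed such a model. The update of a weight matrix is written as $B=M_1WM_2$, where $W$ holds the coefficients and $M_1,M_2$ are feature transformations penalized for leaving the identity. Their Theorem 2 states that the singular value decomposition (SVD) of $B$ diagonalizes an optimal factorization, whatever the penalties. They suggest that the result carries over directly to tensors, such as convolutional filters. Tensors have no SVD with all the properties of the matrix one, however, and even the matrix statement turns out to need an extra hypothesis. This leads to two questions.

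*What penalty does feature adaptivity impose on a matrix or a tensor? How closely can one set of bases, chosen from the weights alone, describe the adapted features for every penalty?*

We make three contributions.

- We determine the effective penalty for matrices, and give conditions under which the formula of [1] holds and fails (Theorem 1).
- We describe the solutions and the adapted kernel for tensors of every order. The description is necessary and sufficient for penalties that are convex on a logarithmic scale (Theorem 2).
- We construct bases that serve all penalties simultaneously, and prove that their loss is optimal up to a constant depending only on the order (Theorem 3).

These results concern the optimization problem of [1]. They make no claim about gradient descent on a nonlinear network.

**Related work.** Penalizing the factors of a product induces a penalty on the product, as in the variational form of the nuclear norm [4] and the representation costs of linear networks [5]. Boix-Adsera [6] uses majorization to prove that convex costs in linear residual networks separate over singular values. Our sufficient conditions for matrices use the same idea. For nonconvex penalties we use the solution of Thompson's conjecture [7, 8].

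That balanced factorizations are globally optimal is a principle due to Kempf and Ness [9]. Lindsey and Menon [10] apply it to deep linear networks, and the underlying geodesic convexity is known for Kronecker covariance models and spectral penalties [11, 12]. Part 2 of Theorem 2 is an instance of this principle, which we prove directly.

The usual substitute for the SVD is the higher-order SVD [13]. Derksen [14] and Sakabe, Doğan and Walter [15] express tensor parameters through coordinate problems optimized over bases, but there the bases may depend on the objective. Theorem 3 requires one choice for all objectives, and we know of no earlier bound for this problem. Its upper bound combines slice-rank approximations [16] with the doubling technique of incremental algorithms [17].

Appendix A contains the complete proofs.

## 2 An adaptive feature framework for tensors

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\sigma_j$ for the $j$-th largest singular value. A tensor $W\in\mathbb R^{n_1\times\cdots\times n_k\times q}$ has $k$ *adaptive* modes and one *frozen* mode, which is absent when $q=1$. The tensor $(M_1,\dots,M_k)\cdot W$ is obtained by applying $M_a$ along mode $a$. The Gram matrix of mode $a$ is $G_a(W)=W_{(a)}W_{(a)}^{\mathsf T}$, where $W_{(a)}$ is the unfolding whose rows are indexed by that mode.

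### 2.1 Interpolation with transformed features

Let $f_\theta$ be a network with initial parameters $\theta_0$ and tangent features $J(x)=\nabla_\theta f_\theta(x)|_{\theta_0}$. Given targets $\hat y_1,\dots,\hat y_N$, the problem of [1] is

$$
\min_{M,\theta}\ \Omega(M)+\|\theta-\theta_0\|^2
\quad\text{s.t.}\quad
\hat y_i-f_{\theta_0}(x_i)=J(x_i)M(\theta-\theta_0)\ \ \text{for all } i. \tag{1}
$$

We assume it is feasible. The **adapted kernel** is $K(x,x')=J(x)MM^{\mathsf T}J(x')^{\mathsf T}$, and $K_0$ is its value at $M=I$.

### 2.2 Penalties and factorizations

A **penalty** is a function $\omega$ that vanishes at $1$, is positive elsewhere, and is continuous, strictly increasing and unbounded on $[1,\infty)$. This includes every continuous penalty of [1] that tends to infinity, and these two conditions ensure that minima exist. We put

$$
\Omega_\omega(M)=\sum_j\omega(\sigma_j(M)),\qquad \varphi(x)=\omega(e^x)\quad(x\ge0).
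$$

We call $\varphi$ *superlinear* if $\varphi(x)/x\to\infty$ as $x\to\infty$. Given penalties $\omega_1,\dots,\omega_k$, the **effective penalty** of a tensor $B$ is

$$
R(B)=\min\Big\{\sum_{a=1}^k\Omega_{\omega_a}(M_a)+\|W\|^2:\ (M_1,\dots,M_k)\cdot W=B\Big\}. \tag{2}
$$

The orthogonal polar factor of each square matrix $M_a$ can be absorbed into $W$ without changing the cost or the kernel. We therefore take each $M_a$ to be symmetric positive semidefinite.

## 3 Adaptive feature learning

### 3.1 Matrix structure

We begin with $k=2$ and $q=1$. Let $B$ have nonzero singular values $d_1\ge\dots\ge d_r$, and define the joint penalty $h(w)=\min_{0\le x\le w}[\varphi_1(x)+\varphi_2(w-x)]$. The effective penalty asserted in [1, Theorem 2] is

$$
R^{\rm sep}(B)=\sum_{j=1}^r\min_{w\ge0}\big[h(w)+d_j^2e^{-2w}\big].
$$

This is the least cost of a factorization that is diagonal in the singular bases of $B$.

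For nonincreasing $x,y\in\mathbb R^r$, let $\mathcal H(x,y)$ be the set of nonincreasing spectra of $X+Y$, where $X,Y$ are real symmetric with spectra $x,y$. This is the Horn polytope, which has an explicit description by linear inequalities [18].

**Theorem 1.** *For all penalties $\omega_1,\omega_2$ and every matrix $B$,*

$$
R(B)=\min_{x,y\ge0,\ w\in\mathcal H(x,y)}\ \sum_{j=1}^r\big[\varphi_1(x_j)+\varphi_2(y_j)+d_j^2e^{-2w_j}\big]. \tag{3}
$$

*Moreover:*

1. *$R\le R^{\rm sep}\le2R$.*
2. *$R=R^{\rm sep}$ if at least one of $\varphi_1,\varphi_2,h$ is convex.*
3. *If $\varphi_1=\varphi_2$ is superlinear and $h$ is not convex, then $R(B)<R^{\rm sep}(B)$ for some $2\times2$ matrix $B$.*

*In particular, for $\omega_1(s)=\omega_2(s)=|s-1|^p$ with $p>0$, we have $R=R^{\rm sep}$ on all matrices if and only if $p\ge1$.*

*Proof sketch.* Up to rotations, the factors of $M_1WM_2$ can be reordered so that the two transformations are adjacent. The logarithms of the singular values of their product then range over $\mathcal H(x,y)$, whereas diagonal factorizations reach only finitely many points of this polytope. ∎

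The family $|s-1|^p$ with $p>0$ is explicitly allowed in [1]. The constraints in (1) can force a layer's update to be any given $B$, for example when the tangent features of the training inputs are the coordinate directions. Thus Theorem 2 of [1] is false in its stated generality. Its proof uses the claim that, for fixed spectra of $M_1$ and $M_2$, aligning both with $B$ minimizes $\|W\|$. Appendix A.1 gives a counterexample that can be checked by hand. Part 2 shows that the formula is valid for the main examples of [1], namely $(s-1)^2$ and $|s-1|$.

### 3.2 Neural network structure

**Model 1.** *The network has the following structure.*

1. *The vector $\theta-\theta_0$ consists of tensors $W_1,\dots,W_L$, each with its own order and dimensions.*
2. *The operator $M$ maps $W_\ell$ to $B_\ell=(M_{\ell,1},\dots,M_{\ell,k_\ell})\cdot W_\ell$.*
3. *The regularizer is $\Omega(M)=\sum_{\ell,a}\Omega_{\omega_{\ell,a}}(M_{\ell,a})$.*

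**Dense and output layers.** The model of [1] has $k=2$ and $q=1$ in each hidden layer. Its last layer has $k=1$, with the output mode frozen.

**Convolutional layers.** A filter bank with $q$ taps has $k=2$ when its input and output channels adapt. It has larger $k$ when the spatial modes adapt too.

Call a factorization **balanced** if, for each $a$, the matrices $M_a$ and $G_a(W)$ have a common orthonormal eigenbasis $(u_{a,j})_j$ whose respective eigenvalues $s_{a,j}$ and $\gamma_{a,j}$ satisfy

$$
s_{a,j}\in\operatorname*{arg\,min}_{z\ge1}\ \Big[\omega_a(z)+\frac{\gamma_{a,j}s_{a,j}^2}{z^2}\Big]. \tag{4}
$$

When every $\varphi_a$ is strictly convex and superlinear, define

$$
\rho_a(\gamma)=\exp\Big(\operatorname*{arg\,min}_{x\ge0}\,[\varphi_a(x)-2\gamma x]\Big),\qquad
\Phi(W)=\big(\rho_1(G_1(W)),\dots,\rho_k(G_k(W))\big)\cdot W,
$$

where $\rho_a$ acts on eigenvalues.

**Theorem 2.** *Under Model 1, the solutions of (1) are exactly the layerwise optimal factorizations of the solutions of*

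$$
\min_{B_1,\dots,B_L}\ \sum_\ell R_\ell(B_\ell)
\quad\text{s.t.}\quad
\hat y_i-f_{\theta_0}(x_i)=\sum_\ell J_\ell(x_i)\operatorname{vec}(B_\ell)\ \ \text{for all } i, \tag{5}
$$

*where $R_\ell$ and $J_\ell$ are the effective penalty and tangent features of layer $\ell$. In each layer the following hold.*

1. *For all penalties, every optimal factorization is balanced.*
2. *If every $\varphi_a$ is convex, then every balanced factorization is optimal.*
3. *If every $\varphi_a$ is strictly convex and superlinear, then $\Phi$ is a bijection. The unique optimal factorization of $B$ is $W=\Phi^{-1}(B)$, $M_a=\rho_a(G_a(W))$, and*
$$
R(\Phi(W))=\|W\|^2+\sum_{a,j}\omega_a\big(\rho_a(\sigma_j(W_{(a)})^2)\big).
$$

*For all penalties, the adapted kernel of any solution is*

$$
K(x,x')=K_0(x,x')+\sum_\ell\sum_{\mathbf j,c}\Big(\prod_a s_{\ell,a,j_a}^2-1\Big)\,g_{\ell,\mathbf j,c}(x)\,g_{\ell,\mathbf j,c}(x')^{\mathsf T}, \tag{6}
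$$

*where $\mathbf j$ ranges over all multi-indices of the adaptive modes, $c$ ranges over the frozen mode, and $g_{\ell,\mathbf j,c}(x)=J_\ell(x)\operatorname{vec}\big((\bigotimes_a u_{\ell,a,j_a})\otimes e_c\big)$.*

After the change of variables $\Phi$, the effective penalty is therefore a sum of spectral penalties at every order. For $\omega(s)=(s-1)^2$ we have $\rho(\gamma)=(1+\sqrt{1+4\gamma})/2$, and for $\omega(s)=|s-1|$ we have $\rho(\gamma)=\max\{1,2\gamma\}$.

On matrices, $\Phi$ preserves singular vectors, so part 3 recovers the factorization of [1] and shows that it is unique. Formula (6) also supplies the terms with $j_1\ne j_2$, which the kernel formula of [1] omits. These terms arise because amplifying a left singular vector amplifies its product with every right singular vector.

### 3.3 Bases that serve every penalty

The bases in Theorem 2 come from the higher-order SVD of $W$, so they can change with the penalty. An attraction of the matrix theorem is that its bases depend on $B$ alone. We now determine how much of this survives for tensors.

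Given orthonormal bases $U=(U_1,\dots,U_k)$, let $b_{\mathbf j}\in\mathbb R^q$ be the coordinates of $B$ in these bases. Restricting (2) to transformations diagonal in $U$ gives a problem in scalars:

$$
R^U(B)=\min_{s_{a,j}\ge1}\ \sum_{a,j}\omega_a(s_{a,j})+\sum_{\mathbf j}\frac{\|b_{\mathbf j}\|^2}{s_{1,j_1}^2\cdots s_{k,j_k}^2}.
$$

For the singular bases of a matrix, this is $R^{\rm sep}$. The natural choice for a tensor, the higher-order SVD of $B$, can lose a factor approaching $n/2$ (Appendix A.1). A different choice is exponentially better.

**Theorem 3.**

1. *Every tensor $B$ with $n_1,\dots,n_k\le n$ has orthonormal bases $U$, depending only on $B$, such that for all penalties*
$$
R(B)\le R^U(B)\le\Gamma R(B),\qquad \Gamma=4(\lceil\log_2n\rceil+2)^{k-1}.
$$
*For $k=2$, the statement also holds with $\Gamma=16\lceil\log_2 2q\rceil$.*

2. *For each $k\ge2$ there is $c_k>0$ with the following property. Let $n_1=\dots=n_k=n$. Put $n_*=n$ if $k\ge3$, and $n_*=\min\{n,q\}$ if $k=2$. There is a tensor $B\ne0$ such that, for every choice of orthonormal bases $U$, some penalties of the form $\omega_a(s)=\lambda_a\log s$ on $[1,\infty)$ give*
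$$
R^U(B)\ge c_k(\log_2 2n_*)^{k-1}R(B).
$$

*Proof sketch.* For part 1, we find the best subspaces to delete from $B$ for each dyadic dimension budget, and merge them into one chain per mode. An integral formula transfers the resulting bound from projections to arbitrary transformations. For part 2, we add generic blocks of many shapes at widely separated scales. Each block is detected by its own penalty, and a parameter count shows that no orthonormal bases describe all the blocks sparsely. ∎

The proof of part 1 gives more than the stated inequality. Every solution of (1) can be replaced by a feasible point that is diagonal in these bases, makes the same predictions, has no larger coefficient norm, and pays at most $\Gamma$ times the feature penalty in each layer.

The penalties in part 2 have linear $\varphi_a$, so by Theorem 1 they cause no loss on matrices. The logarithmic loss comes from the tensor structure itself.

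## 4 Discussion

**Width and filter size.** For convolutions, the diagonal description is accurate up to a factor that does not grow with the number of channels. This remains true when the spatial modes adapt. Replacing each spatial transformation by its largest eigenvalue times the identity multiplies its penalty by at most $q$ and does not increase $\|W\|$. The bound for $k=2$ then applies.

**Computation.** Theorem 3 is an existence result. Its bases are built from optimal slice-rank approximations, and we give no efficient algorithm for finding them. Likewise, Theorem 2 settles the factorization of a given $B$, but the outer problem (5) may be nonconvex.

**Constants.** We have not determined the best constant in part 1 of Theorem 1, or the best dependence on $k$ of the constants in Theorem 3.

## A Technical details

### A.1 Two examples

**A matrix with no diagonal optimum.** Let both penalties equal $2\log s+(s-1)^2(s-2)^2$ for $s\ge1$, and $1-s$ for $s<1$. On $[1,\infty)$ the derivative of the polynomial term is negative only on $(3/2,2)$, where it exceeds $-1$ and $2/s>1$. So this function is a penalty and is strictly quasi-convex. Take $W=I$ and

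$$
M_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad
M_2=\frac12\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
B=M_1M_2=\begin{pmatrix}3&1\\ 1/2&3/2\end{pmatrix}.
$$

Both transformations have eigenvalues $2$ and $1$, so the cost is $2+2\log4$.

A scalar factorization $d=s_1\sigma s_2$ with $s_1,s_2\ge1$ costs at least $2\log(s_1s_2)+\sigma^2\ge1+2\log d$. Equality requires $\sigma=1$ and $s_1,s_2\in\{1,2\}$. Since $\det B=4$, we get $R^{\rm sep}(B)\ge2+2\log4$, with equality only if the singular values are $(2,2)$ or $(4,1)$. But $\|B\|^2=25/2$ is neither $8$ nor $17$. Hence $R(B)<R^{\rm sep}(B)$.

**The higher-order SVD of $B$.** Let $k=2$ and $q=2n$, with both penalties $\log s$ on $[1,\infty)$. Let $B$ have the slices $\sqrt j\,\mathbf 1e_j^{\mathsf T}$ and $\sqrt j\,e_j\mathbf 1^{\mathsf T}$ for $1\le j\le n$. Stretching the all-ones vector $\mathbf 1$ by $t$ in both modes gives $R(tB)\le2\log t+O(1)$ as $t\to\infty$.

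Both Gram matrices of $B$ equal $n\operatorname{diag}(1,\dots,n)+\binom{n+1}2\mathbf 1\mathbf 1^{\mathsf T}$. An eigenvector orthogonal to $\mathbf 1$ would be a multiple of some $e_j$, which is impossible. Suppose $M_1,M_2\succeq I$ are diagonal in an eigenbasis of this matrix, and let $z$ be the product of their smallest eigenvalues. The feature penalty is at least $n\log z$. The first $n$ slices give $\|W\|^2\ge ct^2/z^2$, with $c>0$ independent of $t$. Thus $R^U(tB)\ge n\log t-O(1)$.

### A.2 Results on the effective penalty

**Lemma 4.** *The minimum in (2) is attained. Every minimizer has $M_a\succeq I$, is balanced, and has $M_a$ equal to the identity on $\ker G_a(W)=\ker G_a(B)$.*

*Proof.* Raise the eigenvalues of $M_a$ below $1$ to $1$, obtaining $M_a'$, and apply the contraction $M_a'^{-1}M_a$ to $W$ along mode $a$. This preserves $B$ and strictly lowers the cost unless $M_a'=M_a$. On $\{M_a\succeq I\}$ the tensor $W$ is determined, and the cost is continuous with compact sublevel sets. So a minimizer exists.

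At a minimizer, put $C=M_aG_a(W)M_a$. With the other transformations fixed, $M_a$ minimizes $\Omega_{\omega_a}(N)+\operatorname{tr}(N^{-2}C)$ over $N\succeq I$. Differentiating along $N=e^{tS}M_ae^{-tS}$ gives $\operatorname{tr}(S[M_a^{-2},C])=0$ for all skew-symmetric $S$. The commutator is skew-symmetric, so it vanishes. Hence $M_a$ commutes with $C$ and with $G_a(W)$.

Varying one eigenvalue in a common eigenbasis gives (4). If $\gamma_{a,j}=0$, then (4) forces $s_{a,j}=1$. All the transformations are invertible, so $\ker G_a(B)=M_a^{-1}\ker G_a(W)=\ker G_a(W)$. ∎

### A.3 Proofs of the theorems

#### A.3.1 Proof of Theorem 1

We use the following known facts.

- The vectors $(\log\sigma_j(A_1A_2))_j$, for real $r\times r$ matrices $A_1,A_2$ with singular values $e^x,e^y$, form exactly $\mathcal H(x,y)$ [8, Theorem 4.2].
- For $x,y\ge0$ and $w\in\mathcal H(x,y)$, Weyl's inequalities give $w_j\ge x_j$ and $w_{2j-1}\le x_j+y_j$. The theorems of Ky Fan and Lidskii give the majorizations $w\prec x+y$ and $w-x\prec y$ [19, Chapter III].
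- For symmetric $P,Q$, the trace $\operatorname{tr}(PQ)$ is at least the sum of the products of their oppositely ordered eigenvalues [19, Chapter III].

**The formula.** By Lemma 4, an optimal factorization restricts to the column and row spaces of $B$. Conversely, a factorization on these spaces extends by the identity at no cost. So assume that $B$ is $r\times r$ and invertible.

Let $B=M_1WM_2$ be optimal, where $M_1,M_2$ have eigenvalues $e^x,e^y$. A square matrix and its transpose have the same singular values, so $WM_2=OM_2W^{\mathsf T}O'$ for some orthogonal $O,O'$. Put $A=M_1OM_2$ and $w_j=\log\sigma_j(A)$. Then $w\in\mathcal H(x,y)$ and

$$
\|W\|^2=\|A^{-1}B\|^2=\operatorname{tr}\big((AA^{\mathsf T})^{-1}BB^{\mathsf T}\big)\ge\sum_jd_j^2e^{-2w_j}.
$$

Conversely, given $w\in\mathcal H(x,y)$, choose $A=A_1A_2$ realizing it. Rotate $A_1$ on the left so that $A$ and $B$ have the same ordered left singular vectors. Then $V=A^{-1}B$ has $\|V\|^2=\sum_jd_j^2e^{-2w_j}$. Writing $A_2V=OV^{\mathsf T}A_2^{\mathsf T}O'$ gives $B=(A_1O)V^{\mathsf T}(A_2^{\mathsf T}O')$, which has the required cost. This proves (3).

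**Parts 1 and 2.** Diagonal factorizations give $R\le R^{\rm sep}$. Let $(x,y,w)$ minimize (3), and put $F=\sum_j[\varphi_1(x_j)+\varphi_2(y_j)]$. By definition,

$$
R^{\rm sep}(B)\le\sum_jh(w_j)+\sum_jd_j^2e^{-2w_j}.
$$

Since $h$ is nondecreasing and $w_{2j}\le w_{2j-1}\le x_j+y_j$, we have $\sum_jh(w_j)\le2F$. This proves part 1.

If $h$ is convex, then $w\prec x+y$ gives $\sum_jh(w_j)\le\sum_jh(x_j+y_j)\le F$. If $\varphi_2$ is convex, then $w-x\ge0$ and $w-x\prec y$ give

$$
\sum_jh(w_j)\le\sum_j[\varphi_1(x_j)+\varphi_2(w_j-x_j)]\le F.
$$

The case of $\varphi_1$ is symmetric. This proves part 2.

**Part 3.** Write $\varphi=\varphi_1=\varphi_2$. For $\lambda\ge0$, let $c_\lambda$ be the minimum of $\varphi(x)-\lambda x$ on $[0,\infty)$, and let $E_\lambda$ be its compact set of minimizers. Then

$$
h(w)\ge2c_\lambda+\lambda w,\quad\text{with equality exactly when } w\in E_\lambda+E_\lambda. \tag{7}
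$$

Fix $w>0$. By continuity and superlinearity, the sets $\{\lambda:2\min E_\lambda\le w\}$ and $\{\lambda:2\max E_\lambda\ge w\}$ are closed. The first contains $0$, the second contains all large $\lambda$, and together they cover $[0,\infty)$. They therefore meet at some $\lambda$, which is positive because $E_0=\{0\}$.

If equality held in (7) for every $w>0$ and its $\lambda$, then $h$ would have a supporting line at every positive point and would be convex. So there are $w$ and $\lambda>0$ with

$$
2x_-\le w\le2x_+,\qquad w\notin E_\lambda+E_\lambda,
$$

where $x_-=\min E_\lambda$ and $x_+=\max E_\lambda$. Set $w'=2x_-+2x_+-w$ and $B=\sqrt{\lambda/2}\,\operatorname{diag}(e^w,e^{w'})$.

Take two copies of $\operatorname{diag}(x_+,x_-)$ and rotate one through a right angle. The spectrum of their sum moves continuously from $(2x_+,2x_-)$ to $(x_++x_-,x_++x_-)$ with constant trace, so it passes through $\{w,w'\}$. By (3),

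$$
R(B)\le2\varphi(x_-)+2\varphi(x_+)+\lambda=4c_\lambda+\lambda(w+w')+\lambda .
$$

For $u\ge0$, inequality (7) and $e^t\ge1+t$ give

$$
h(u)+\tfrac\lambda2e^{2(w-u)}\ge2c_\lambda+\lambda w+\tfrac\lambda2 .
$$

Equality would require $u=w\in E_\lambda+E_\lambda$. So the minimum over $u$, which is attained, is strictly larger. The weak inequality also holds with $w'$ in place of $w$. Adding the two gives $R^{\rm sep}(B)>R(B)$.

Finally, $\varphi(x)=(e^x-1)^p$ is superlinear, and it is convex for $p\ge1$. For $p<1$ we have $h(w)\ge\varphi(w/2)\ge(w/2)^p$, so $h(w)/w\to\infty$ as $w\to0$. Since $h(0)=0$, the function $h$ is not convex. ∎

#### A.3.2 Proof of Theorem 2

The constraints involve only the tensors $B_\ell$, so minimizing first over their factorizations gives (5). Part 1 is Lemma 4. In each layer, the tensors $(\bigotimes_a u_{a,j_a})\otimes e_c$ form an orthonormal eigenbasis of $MM^{\mathsf T}$ with eigenvalues $\prod_as_{a,j_a}^2$. This gives (6).

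**Part 2.** Let $(M_a),W$ be balanced, and let $(N_a),W'$ be an optimal factorization of the same tensor. Define the symmetric matrices $Z_a=\frac12\log(M_a^{-1}N_a^2M_a^{-1})$. Operators on different modes commute, so $e^t\ge1+t$ gives

$$
\|W'\|^2=\big\langle W,(e^{-2Z_1},\dots,e^{-2Z_k})\cdot W\big\rangle
\ge\|W\|^2-2\sum_a\operatorname{tr}\big(Z_aG_a(W)\big). \tag{8}
$$

Fix a mode and drop its index. Put $x_j=\log s_j$ and $\xi_j=\log\sigma_j(N)$. Since $\varphi$ is convex, the first-order condition for (4) is

$$
\varphi(\xi)-\varphi(x_j)-2\gamma_j(\xi-x_j)\ge0\qquad\text{for all }\xi\ge0, \tag{9}
$$

and this condition is equivalent to (4). Adding two instances of (9) gives $(\gamma_i-\gamma_j)(x_i-x_j)\ge0$. We may therefore order the common eigenbasis so that both $x_j$ and $\gamma_j$ are nonincreasing.

Work in this basis, and let $[\cdot]_r$ denote the leading $r\times r$ block. For every $r$,

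$$
2\sum_{j\le r}Z_{jj}\le\log\det[e^{2Z}]_r
=\log\det[N^2]_r-2\sum_{j\le r}x_j
\le2\sum_{j\le r}(\xi_j-x_j). \tag{10}
$$

The first inequality is Jensen's inequality $2v^{\mathsf T}Zv\le\log(v^{\mathsf T}e^{2Z}v)$, summed over orthonormal eigenvectors of $[e^{2Z}]_r$ padded with zeros. The last is Cauchy interlacing. Hence $\tau_r=\sum_{j\le r}(\xi_j-x_j-Z_{jj})$ is nonnegative.

By (8) and summation by parts, the cost of $(N_a),W'$ minus the cost of $(M_a),W$ is at least the sum over modes of

$$
\sum_j\big[\varphi(\xi_j)-\varphi(x_j)-2\gamma_j(\xi_j-x_j)\big]+2\sum_r(\gamma_r-\gamma_{r+1})\tau_r, \tag{11}
$$

where $\gamma_{n_a+1}=0$. Every term is nonnegative, so the balanced factorization is optimal.

**Part 3.** Both factorizations above are optimal, so every term of (11) vanishes. Strict convexity gives $\xi=x$. Whenever $x_r>x_{r+1}$, it also gives $\gamma_r>\gamma_{r+1}$, and hence $\tau_r=0$.

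Equality in (10) then forces $[N^2]_r$ to have the $r$ largest eigenvalues of $N^2$. There is a spectral gap after the $r$-th eigenvalue, so the first $r$ basis vectors span the corresponding invariant subspace of $N$. Thus $N$ and $M$ have the same eigenvalues and eigenspaces, and $N=M$. This proves uniqueness.

By (9), a factorization is balanced exactly when $M_a=\rho_a(G_a(W))$ for all $a$. Every $B$ has exactly one such factorization, so $\Phi$ is a bijection. Evaluating the cost gives the formula for $R$. ∎

#### A.3.3 Proof of Theorem 3, part 1

For a vector $r$ of $k$ nonnegative integers, let

$$
\mathcal E(r)=\min\big\{\|(P_1,\dots,P_k)\cdot B\|^2:\ P_a\text{ an orthogonal projection},\ \dim\ker P_a\le r_a\big\}.
$$

Given ordered orthonormal bases, let $\Pi_a(i)$ be the projection that deletes the first $i$ vectors in mode $a$. It is zero when $i\ge n_a$.

**Lemma 5.** *For either value of $\Gamma$ in Theorem 3, there are ordered orthonormal bases such that*

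$$
\|(\Pi_1(\Gamma r_1),\dots,\Pi_k(\Gamma r_k))\cdot B\|^2\le \mathcal E(r)\qquad\text{for all } r\in\{0,\dots,n\}^k.
$$

*Proof.* Suppose a finite set $\mathcal D\subset\{0,1,2,4,\dots\}^k$ has two properties:

- (a) for each $r$, some $p\in\mathcal D$ satisfies $p\le cr$ coordinatewise and $\mathcal E(p)\le\mathcal E(r)$;
- (b) at most $g$ points of $\mathcal D$ have any given nonzero value in any given coordinate.

For each $p\in\mathcal D$, choose projections attaining $\mathcal E(p)$. Let $F_a(t)$ be the sum of their mode-$a$ kernels over all $p$ with $p_a\le t$. These spaces increase with $t$, and (b) gives $\dim F_a(t)\le2gt$. Choose an orthonormal basis in which each $F_a(t)$ is spanned by an initial segment.

Given $r$, take $p$ from (a). The first $2cgr_a$ basis vectors span a space containing $F_a(p_a)$, and hence the kernel chosen for $p$. Enlarging the kernels cannot increase the projected norm. The conclusion therefore holds with $\Gamma=2cg$.

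For general $k$, take $\mathcal D=\{0,1,2,4,\dots,2^{\lceil\log_2n\rceil}\}^k$. Rounding up gives $c=2$, and $g=(\lceil\log_2n\rceil+2)^{k-1}$.

For $k=2$, take the dyadic pairs bounded by $4n$ that either have a zero coordinate or satisfy $1/q<p_1/p_2<q$. Property (b) holds with $g=2\lceil\log_22q\rceil$. To check (a) with $c=4$, round $r$ up to a dyadic pair $p\le2r$. If $p\notin\mathcal D$, we may assume by symmetry that $p_2\ge qp_1>0$.

Let $P_1,P_2$ attain $\mathcal E(p)$, and let $B_1,\dots,B_q$ be the slices of $B$. Define the orthogonal projection $P_2'$ by

$$
\ker P_2'=\ker P_2+\sum_{i=1}^qB_i^{\mathsf T}\ker P_1 .
$$

This kernel has dimension at most $2p_2$, and $B_iP_2'=P_1B_iP_2P_2'$ for each $i$. Thus $\mathcal E(0,2p_2)\le\mathcal E(p)\le\mathcal E(r)$, and $(0,2p_2)\in\mathcal D$ satisfies (a). ∎

Let $U$ be the bases of Lemma 5, which do not involve the penalties. Take an optimal factorization, where $M_a$ has eigenvalues $s_{a,1}\ge s_{a,2}\ge\dots\ge1$. Let $M_a'$ be diagonal in $U_a$, with $j$-th entry $s_{a,\lceil j/\Gamma\rceil}$. Each eigenvalue is used at most $\Gamma$ times, so $\Omega_{\omega_a}(M_a')\le\Gamma\,\Omega_{\omega_a}(M_a)$.

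For $0<v<1$, let $P_a(v)$ project onto the eigenvectors of $M_a^{-2}$ with eigenvalue above $v$, and put $r_a(v)=\dim\ker P_a(v)$. Then

$$
M_a^{-2}=\int_0^1P_a(v)\,dv,\qquad M_a'^{-2}=\int_0^1\Pi_a(\Gamma r_a(v))\,dv .
$$

By multilinearity and Lemma 5, the tensor $W'=(M_1'^{-1},\dots,M_k'^{-1})\cdot B$ satisfies

$$
\begin{aligned}
\|W'\|^2&=\int_{(0,1)^k}\big\|\big(\Pi_a(\Gamma r_a(v_a))\big)_a\cdot B\big\|^2dv
\le\int_{(0,1)^k}\mathcal E\big(r_1(v_1),\dots,r_k(v_k)\big)\,dv\\
&\le\int_{(0,1)^k}\big\|\big(P_a(v_a)\big)_a\cdot B\big\|^2dv=\|W\|^2 .
\end{aligned}
$$

Hence $R^U(B)\le\Gamma R(B)$. The inequality $R\le R^U$ holds by definition. ∎

#### A.3.4 Proof of Theorem 3, part 2

Put $\bar k=\max\{k,3\}$ and $\Lambda=\lfloor\log_2n_*/(k+6)\rfloor$, so that $\Lambda^k2^{6\Lambda}\le n_*$. Since $R^U\ge R$, bounded values of $n_*$ are handled by decreasing $c_k$. We may thus assume

$$
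2^{3\Lambda}>2\bar k\Lambda^k,\qquad \Lambda^{k-1}\ge16k. \tag{12}
$$

For $k\ge3$ we work in a single frozen slice. For $k=2$ we treat the frozen mode as mode 3. In both cases the tensors below have $\bar k$ modes.

**Step 1: construction.** Let $\mathcal M=\{5\Lambda+1,\dots,6\Lambda\}^k$, and write $|m|=\sum_am_a$. For $m\in\mathcal M$, set $d_{m,a}=2^{m_a}$ for $a\le k$. If $k=2$, also set $d_{m,3}=2^{5\Lambda+1}$.

Choose a real tensor $T_m$ of dimensions $(d_{m,a})_a$, and real matrices $A_{m,a}$ mapping $\mathbb R^{d_{m,a}}$ into mode $a$. Take all their entries, over all $m$, to be algebraically independent over $\mathbb Q$. In particular, each $A_{m,a}$ is injective. For $t>1$, define

$$
C_m=(A_{m,1},\dots,A_{m,\bar k})\cdot T_m,\qquad B_t=\sum_{m\in\mathcal M}t^{-2|m|}C_m .
$$

Suppose that each $B_t$ has bases $U(t)$ with $R^{U(t)}(B_t)\le\Gamma R(B_t)$ for all logarithmic penalties. We will show that

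$$
\Gamma\ge\frac{\Lambda^{k-1}}{32k^2\kappa},\qquad\text{where}\quad \kappa=\sum_{j\ge0}(kj+1)^k(2kj+1)2^{-j}<\infty. \tag{13}
$$

This proves the theorem, because for any smaller $\Gamma$ some $B_t$ has no such bases.

Multiplying a tensor by $\lambda$ and its penalties by $\lambda^2$ multiplies both $R$ and $R^U$ by $\lambda^2$. The assumed bound therefore also holds for positive multiples of $B_t$, with the same bases.

**Step 2: a penalty for each block.** Fix $m$, take $\omega_a(s)=2^{-m_a}\log s$, and consider

$$
B_t^{(m)}=t^{2|m|+1}B_t=\sum_{m'}t^{p(m')}C_{m'},\qquad p(m')=1+2(|m|-|m'|).
$$

Assign each $m'$ with $|m'|\le|m|$ to a mode $a\le k$ that minimizes $m'_a-m_a$. Write this minimum as $-j(m')\le0$. Define

$$
M_a^2=I+\sum_{m'\text{ assigned to }a}t^{2p(m')}A_{m',a}A_{m',a}^{\mathsf T}.
$$

If $m'$ is assigned to $a$, then $t^{p(m')}M_a^{-1}A_{m',a}$ has operator norm at most $1$. Unassigned blocks have $p(m')<0$, and every $M_a^{-1}$ is a contraction. So the coefficient tensor stays bounded as $t\to\infty$. Using $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$, we obtain

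$$
R(B_t^{(m)})\le\sum_{|m'|\le|m|}p(m')\,2^{-j(m')}\log t+O(1).
$$

If $j(m')=j$, then every coordinate of $m'-m$ lies in $[-j,(k-1)j]$, and $p(m')\le2kj+1$. There are at most $(kj+1)^k$ such $m'$. Therefore $R(B_t^{(m)})\le2\kappa\log t$ for large $t$.

By assumption, some factorization of $B_t^{(m)}$ that is diagonal in $U(t)$ costs at most $2\Gamma\kappa\log t$. Let $S_{m,a}$ index its diagonal entries in mode $a$ that exceed $t^{1/(2k)}$. The cost bound gives

$$
|S_{m,a}|\le\beta\,d_{m,a},\qquad \beta=4k\kappa\Gamma. \tag{14}
$$

Let $P_{m,a}(t)$ be the projection deleting these basis vectors, with the identity in the frozen mode. If $W$ is the coefficient tensor of this factorization, then

$$
\big\|(P_{m,a}(t))_a\cdot B_t^{(m)}\big\|\le t^{1/2}\|W\|=O\big(\sqrt{t\log t}\big).
$$

Dividing by $t$ gives

$$
(P_{m,a}(t))_a\cdot\Big(C_m+\sum_{m'\ne m}t^{2(|m|-|m'|)}C_{m'}\Big)\longrightarrow0. \tag{15}
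$$

Pass to a sequence $t\to\infty$ along which $U(t)$ converges to orthonormal bases $U$ and all the sets $S_{m,a}$ are constant. Write $P_{m,a}$ for the limiting projections.

**Step 3: each block loses half of some mode.** We claim that for every $m$ there is $a\le k$ with

$$
\operatorname{rank}(P_{m,a}A_{m,a})<d_{m,a}/2. \tag{16}
$$

Suppose this fails for some $m$. In each of the $\bar k$ modes, choose a matrix $Q_a$ with $d_{m,a}/2$ rows such that $Y_a=Q_aP_{m,a}A_{m,a}$ has full row rank. By (15), the tensor $T'=(Y_a)_a\cdot T_m$ is a limit of tensors of the form

$$
\sum_{m'\ne m}(X_{m',1},\dots,X_{m',\bar k})\cdot T_{m'},
$$

where $X_{m',a}$ is a real matrix of size $(d_{m,a}/2)\times d_{m',a}$.

Let $\mathbb F$ be the field generated by the entries of the $T_{m'}$ with $m'\ne m$. The displayed expression is a polynomial map over $\mathbb F$ in at most $D=\bar k\Lambda^k2^{12\Lambda}$ variables. Any $D+1$ of its coordinates satisfy a nonzero polynomial relation over $\mathbb F$, and such relations pass to limits. So the entries of $T'$ have transcendence degree at most $D$ over $\mathbb F$.

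Add rows to each $Y_a$ to obtain an invertible matrix $\bar Y_a$. Together these matrices have at most $D$ entries. Put $V=\prod_ad_{m,a}$. Of the $V$ entries of $(\bar Y_a)_a\cdot T_m$, exactly $V/2^{\bar k}$ form $T'$. The entries of $T_m$ are rational functions of this tensor and the $\bar Y_a$, and they are algebraically independent over $\mathbb F$. Hence

$$
V\le D+D+(V-V/2^{\bar k}).
$$

But $V/2^{\bar k}\ge2^{15\Lambda}>2D$ by (12). This contradiction proves (16).

**Step 4: one basis cannot serve many blocks.** For each $m$, choose a mode $a$ satisfying (16). There are $k\Lambda$ possible pairs $(a,m_a)$, so some $\nu\ge\Lambda^{k-1}/k$ indices $m$ share the same mode $a$ and the same dimension $d=2^{m_a}$. Consider only these indices, and drop the subscript $a$. View $U$ as an orthogonal matrix.

By (16), there is a $d\times(d/2)$ matrix $H_m$ of full column rank with $P_mA_mH_m=0$. Thus $U^{\mathsf T}A_mH_m$ vanishes outside the rows $S_m$. By (14), these $\nu$ matrices together have at most $\nu\beta d^2/2$ nonzero entries.

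Let $A$ be the $n\times\nu d$ matrix formed by placing the $A_m$ side by side. Since $\nu d\le n$, every positive definite matrix of size $\nu d$ is the Gram matrix of some matrix of this shape. A rational polynomial relation among the entries of $A^{\mathsf T}A$ would hold for all such Gram matrices, because the entries of $A$ are algebraically independent. So the entries of $A^{\mathsf T}A$ on and above the diagonal are algebraically independent over $\mathbb Q$. Call their number $\Delta$.

Add columns to each $H_m$ to make it invertible, and let $\bar H$ be the block diagonal matrix of these completions. It has at most $\nu d^2$ nonzero entries. The matrix $\bar H^{\mathsf T}A^{\mathsf T}A\bar H$ has a principal submatrix of size $\eta=\nu d/2$ equal to the Gram matrix of all the columns of the $U^{\mathsf T}A_mH_m$. That submatrix has transcendence degree at most $\nu\beta d^2/2$.

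Since $A^{\mathsf T}A$ is a rational function of $\bar H$ and $\bar H^{\mathsf T}A^{\mathsf T}A\bar H$, we get

$$
\Delta\le\nu d^2+\frac{\nu\beta d^2}2+\Big(\Delta-\frac{\eta(\eta+1)}2\Big).
$$

It follows that $\nu^2d^2/8\le\nu d^2(1+\beta/2)$, that is, $\nu\le8+16k\kappa\Gamma$. Since $\nu\ge\Lambda^{k-1}/k\ge16$ by (12), this gives (13). ∎
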